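\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\ov}{\overline}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\oP}{o_{\P}(1)}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{An Elementary Proof of the Limit Theorems\\ for Extreme Tail Association}
\author{Claude}
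\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two variables tend to be large together, the association may be stronger in one direction than in the other. The Extreme Tail Association (ETA) coefficient of Das and Liu estimates this effect from ranks. Its asymptotic normality and the validity of its multiplier bootstrap were deduced from functional limit theorems for the empirical tail copula. We prove both from first principles. A deterministic inequality traps the empirical tail copula between two sums computed with known margins. Chebyshev's inequality turns this into a linear expansion, to which Lindeberg's theorem applies. The expansion allows random weights, so one argument serves both the estimator and its bootstrap version. The same deterministic inequality yields weak and strong consistency. No empirical process theory is used, and no smoothness of the tail copula is assumed.
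\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 62G32; secondary 60F05, 62G09, 62G30.\\
\emph{Keywords:} Bahadur representation, multiplier bootstrap, tail association, tail copula.

\section{Introduction}\label{sec:intro}

Joint extremes, such as large losses on two assets or high flows at two stations of a river, often involve the two variables in unequal roles. A symmetric summary like the tail dependence coefficient cannot record this. Directional coefficients have therefore been developed, among them those of \cite{GMPE,GN} and the \emph{Extreme Tail Association} (ETA) coefficient of Das and Liu \cite{DL}.

The main result of \cite{DL} is that the sample ETA coefficient and the resulting measure of tail asymmetry are asymptotically normal, and that a multiplier bootstrap reproduces their limit laws (Theorems 3.4, 3.5 and 4.2 there). It is accompanied by a consistency theorem (Theorem 3.1 there). The difficulty is that the margins are unknown, so that all thresholds are random. In \cite{DL} this is handled by quoting three theorems on the empirical tail copula: its uniform consistency \cite{Qi}, its functional central limit theorem \cite[Theorem 2.2]{BD}, and a conditional functional central limit theorem for its bootstrap version \cite[Theorem 3.4]{BD}. The last two rest on tightness of tail empirical processes and on the functional delta method; see also \cite{SS}. In this paper we prove all four theorems directly, under weaker hypotheses, using only limits of real random variables.

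\subsection{The sample ETA coefficient}

Throughout, $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ are i.i.d.\ with continuous margins $F_X,F_Y$. The integers $k=k(n)$ satisfy $k\to\infty$ and $n/k\to\infty$, and we take $n$ so large that $n/k\ge2$. Among the first $n$ observations, consider the one with the $i$-th largest $Y$-value, and let $\rho_i$ be the rank of its $X$-value, counted from the top.

\begin{definition}[\cite{DL}]
The sample ETA coefficient and the sample tail asymmetry are
\begin{align}
\eta_{k,n}(X|Y)&=\frac{3}{k^3}\sum_{i,j=1}^{k-1}\big(k+1-\max(\rho_i,\rho_j)\big)_+,\label{eq:sample}\\
\Delta_{k,n}(X,Y)&=\eta_{k,n}(X|Y)-\eta_{k,n}(Y|X).\nonumber
\end{align}
\end{definition}

\subsection{Features of the proof}

The statistic \eqref{eq:sample} is an integral of the squared empirical tail copula. To linearize an integral, one needs only to linearize the integrand at each fixed point and to bound a moment. This leads to the following steps.
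\begin{enumerate}[(1)]
\item A comparison of indicators bounds the empirical tail copula on both sides by its known-margin analogue at shifted arguments (Lemma \ref{lem:sandwich}). This is the only step in which ranks are analyzed, and no quantile process appears.
\item With fixed shifts, the comparison gives a tail bound (Lemma \ref{lem:six}). With shifts chosen from a lattice, it gives a linear expansion at one point (Lemma \ref{lem:point}). The only probabilistic estimate behind either is a bound on the variance of a sum.
\item Integration expresses the estimator as a single sum (Proposition \ref{prop:linear}). The variance bound also holds with bootstrap weights, so the bootstrap theorem follows by subtracting two instances of this expansion.
\end{enumerate}

The devices involved are classical. Linearizing by monotonicity and a variance computation is Ghosh's method for sample quantiles \cite{Ghosh}, which we adapt to weighted bivariate ranks in the tail. Rounding a random shift to a lattice is Le Cam's discretization; see \cite[Section 5.7]{vdV}. That uniform integrability can replace tightness for integral functionals is known from Cremers and Kadelka \cite{CK}. For almost sure convergence we use the usual geometric blocking; compare the ratio limit theorems of Wellner \cite{Wellner}.

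Within extreme value theory, the closest work is that of Einmahl, Krajina and Segers \cite{EKS} and B\"ucher, Segers and Volgushev \cite{BSV}. They showed that integrals of the empirical stable tail dependence function can be treated without smoothness assumptions, by arguments that pass through convergence of processes. Finite-sample linearizations, uniform in the argument, are obtained in \cite{BCEV} under regularity conditions on the partial derivatives. A linear expansion and a bootstrap for the causal tail coefficient are given in \cite{BK}.

Section \ref{sec:eta} expresses the ETA coefficients through tail copulas. Consistency and asymptotic normality are stated in Section \ref{sec:asy}, and the bootstrap theorem in Section \ref{sec:test}. Section \ref{sec:conc} concludes, and the appendices contain complete proofs.

\section{Tail copulas and the ETA coefficient}\label{sec:eta}

\subsection{The population coefficient}

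\begin{definition}[\cite{DL}]
For $0<t<1$ put
\[
\eta_t(X|Y)=\frac{\int_t^1\Var\big(\E[\bI(F_X(X)>v)\mid \bI(F_Y(Y)>t)]\big)\dd v}{\int_t^1\Var\big(\E[\bI(F_Y(Y)>v)\mid \bI(F_Y(Y)>t)]\big)\dd v}.
\]
Whenever the limits exist, $\eta(X|Y)=\lim_{t\uparrow1}\eta_t(X|Y)$ and $\Delta(X,Y)=\eta(X|Y)-\eta(Y|X)$.
\end{definition}

Write $\ov F_X=1-F_X$ and $\ov F_Y=1-F_Y$, and let $\ov C$ be the distribution function of $(\ov F_X(X),\ov F_Y(Y))$. The \emph{tail copula} is $\Lambda(x,y)=\lim_{p\downarrow0}\ov C(px,py)/p$, if this limit exists for all $x,y\ge0$. We set $\Lambda(x,\infty)=\Lambda(\infty,x)=x$. Its version at level $k/n$ is
\[
\Lambda_n(x,y)=\frac nk\,\P(U<x,\,V<y),\qquad\text{where}\quad U=\frac nk\ov F_X(X),\quad V=\frac nk\ov F_Y(Y),
\]
for $x,y\in(-\infty,\infty]$. Since $U$ and $V$ are uniform on $[0,n/k]$, the function $\Lambda_n$ is nondecreasing and $1$-Lipschitz in each variable, and $\Lambda_n(x,\infty)=\Lambda_n(\infty,x)=x$ for $0\le x\le2$. In particular the partial derivatives $\partial_1\Lambda,\partial_2\Lambda$ lie in $[0,1]$ wherever they exist.

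The integral formula below is \cite[Proposition 2.3]{DL}; we prove it again for completeness.

\begin{proposition}\label{prop:rep}
\begin{enumerate}[(a)]
\item $\eta_{1-k/n}(X|Y)=3\int_0^1\Lambda_n(u,1)^2\dd u+o(1)$.
\item If $\Lambda$ exists, then $\eta(X|Y)=3\int_0^1\Lambda(u,1)^2\dd u$, and $\Lambda$ is differentiable at $(u,1)$ and at $(1,u)$ for almost every $u\in(0,1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:eta}.
\end{proof}

\subsection{The weighted empirical tail copula}

Given weights $w_1,\ldots,w_n\ge0$, the weighted rank of $X_i$ can be defined in two ways:
\[
R_i^X=\sum_{j=1}^n w_j\bI(X_j>X_i)\quad\text{(exclusive)},\qquad
R_i^X=\sum_{j=1}^n w_j\bI(X_j\ge X_i)\quad\text{(inclusive)}.
\]
The same applies to $R_i^Y$. With either convention in each coordinate, put
\begin{equation}\label{eq:hat}
\hL(x,y)=\frac1k\sum_{i=1}^n w_i\,\bI(R_i^X<kx,\ R_i^Y<ky),\qquad
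\widehat\eta=3\int_0^1\hL(u,1)^2\dd u.
\end{equation}
Take $w_i=1$, exclusive ranks for $X$ and inclusive ranks for $Y$. Then
\[
\hL(u,1)=\frac1k\sum_{i=1}^{k-1}\bI(\rho_i-1<ku),
\]
and integrating the square term by term gives $\widehat\eta=\eta_{k,n}(X|Y)$, as observed in \cite{DL}.

\section{Asymptotic behavior}\label{sec:asy}

\subsection{Consistency}

For consistency, even the existence of the tail copula is unnecessary.

\begin{theorem}\label{thm:cons}
If $\eta(X|Y)$ exists, then $\eta_{k,n}(X|Y)\to\eta(X|Y)$ in probability. The convergence is almost sure if $k/\log\log n\to\infty$. If $\eta(Y|X)$ also exists, both statements hold for $\Delta_{k,n}(X,Y)\to\Delta(X,Y)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:cons}.
\end{proof}

\subsection{Asymptotic normality}

We impose one condition, which makes the bias negligible.
\begin{itemize}
\item[(C)] The tail copula $\Lambda$ exists, and $\sqrt k\,\sup_{[0,2]^2}|\Lambda_n-\Lambda|\to0$.
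\end{itemize}

\begin{remark}
Conditions (C2) and (C4) of \cite{DL} require that $(\Lambda(x,y)-t\ov C(x/t,y/t))/A(t)$ converge locally uniformly as $t\to\infty$, for a function $A$ with $\sqrt kA(n/k)\to0$. The supremum in (C) is then $O(A(n/k))$, so (C) holds. We do not need their other two conditions, namely $\Lambda\not\equiv0$ (C1) and the existence of continuous partial derivatives (C3).
\end{remark}

Let $\bG$ be a measurable centered Gaussian field on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ with $\E[\bG(x,y)\bG(x',y')]=\Lambda(x\wedge x',y\wedge y')$. At points where $\Lambda$ is differentiable, set
\[
\widehat\bG(x,y)=\bG(x,y)-\partial_1\Lambda(x,y)\,\bG(x,\infty)-\partial_2\Lambda(x,y)\,\bG(\infty,y).
\]
By Proposition \ref{prop:rep}(b) we may define the centered, possibly degenerate, normal variables
\[
Z_\eta=6\int_0^1\Lambda(u,1)\widehat\bG(u,1)\dd u,\qquad
Z_\Delta=Z_\eta-6\int_0^1\Lambda(1,u)\widehat\bG(1,u)\dd u.
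\]
These are the limits that appear in \cite{DL}.

\begin{theorem}\label{thm:clt}
Under (C),
\[
\sqrt k\big(\eta_{k,n}(X|Y)-\eta(X|Y)\big)\Rightarrow Z_\eta,\qquad
\sqrt k\big(\Delta_{k,n}(X,Y)-\Delta(X,Y)\big)\Rightarrow Z_\Delta.
\]
The first limit has variance $36\int_0^1\!\int_0^1\Lambda(u,1)\Lambda(v,1)\,\E[\widehat\bG(u,1)\widehat\bG(v,1)]\dd u\dd v$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:clt}.
\end{proof}

\begin{example}
For $0<\theta<1$, let $(X,Y)$ have the copula $\min(u,\theta v+(1-\theta)(u+v-1)_+)$ of \cite[Example 2.5]{DL}. Then $\ov C(a,b)=\min(\theta a,b)$ for $a+b\le1$. Hence $\Lambda(x,y)=\min(\theta x,y)$, which violates (C3). However, $\Lambda_n=\Lambda$ on $[0,2]^2$ once $n/k\ge4$, so (C) holds. The process $\widehat\bG(u,1)=\bG(u,1)-\theta\bG(u,\infty)$ has covariance $\theta(1-\theta)(u\wedge v)$, and therefore
\[
\sqrt k\big(\eta_{k,n}(X|Y)-\theta^2\big)\Rightarrow\mathcal N\big(0,\tfrac{24}{5}\theta^3(1-\theta)\big).
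\]
\end{example}

\section{Testing for tail asymmetry: the multiplier bootstrap}\label{sec:test}

A test of $\Delta(X,Y)=0$ needs the law of $Z_\Delta$, which depends on the unknown $\Lambda$. Das and Liu estimate it by the direct multiplier bootstrap of \cite{BD}. Let $\xi_1,\xi_2,\ldots$ be positive i.i.d.\ variables, independent of the data, with mean $\mu$ and variance $\tau^2\in(0,\infty)$. Let $\ov\xi_n$ be the average of the first $n$. The bootstrap estimator $\eta^{\xi,\xi}_{k,n}(X|Y)$ is $\widehat\eta$ in \eqref{eq:hat} with $w_i=\xi_i/\ov\xi_n$, and
\[
\Delta^{\xi,\xi}_{k,n}(X,Y)=\eta^{\xi,\xi}_{k,n}(X|Y)-\eta^{\xi,\xi}_{k,n}(Y|X).
\]

\begin{remark}
The definition in \cite[Section 4.1]{DL} uses the events $X_i>\sup\{z:\sum_jw_j\bI(X_j>z)\ge kx\}$. These are the events $R_i^X<kx$ for inclusive ranks. The computing formula in \cite[Appendix C]{DL} uses exclusive ranks. Our theorem covers both.
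\end{remark}

Let $\E_\xi$ denote expectation given the data. We write $H_n\Rightarrow_\xi Z$ if
\begin{equation}\label{eq:BL}
\sup_h|\E_\xi h(H_n)-\E h(Z)|\to0\quad\text{in probability},
\end{equation}
where $h$ ranges over the $1$-Lipschitz functions from $\R$ to $[-1,1]$.

\begin{theorem}\label{thm:boot}
Under (C),
\begin{align*}
\frac\mu\tau\sqrt k\big(\eta^{\xi,\xi}_{k,n}(X|Y)-\eta_{k,n}(X|Y)\big)&\Rightarrow_\xi Z_\eta,\\
\frac\mu\tau\sqrt k\big(\Delta^{\xi,\xi}_{k,n}(X,Y)-\Delta_{k,n}(X,Y)\big)&\Rightarrow_\xi Z_\Delta.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:boot}.
\end{proof}

\section{Conclusion}\label{sec:conc}

The limit laws of the ETA coefficient and of its bootstrap follow from monotonicity, a variance bound and the central limit theorem on the real line. Two limitations should be kept in mind.
\begin{enumerate}
\item The argument is designed for integral statistics. It does not give the uniform convergence in \cite{BD}, which is needed for statistics of supremum type.
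\item If $\Lambda\equiv0$, the limits in Theorems \ref{thm:clt} and \ref{thm:boot} are zero. Calibrating a test under tail independence thus calls for a finer analysis.
\end{enumerate}

\appendix

\section{Proof of results in Section \ref{sec:eta}}\label{app:eta}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
Regression on an indicator is linear, so for indicators $I,J$ with $J$ nonconstant, $\Var(\E[I|J])=\Cov(I,J)^2/\Var(J)$. Substituting $t=1-p$ and $v=1-pu$ in the definition of $\eta_t$ gives
\[
\eta_{1-p}(X|Y)=\frac{\int_0^1(\ov C(pu,p)-p^2u)^2\dd u}{\int_0^1(pu-p^2u)^2\dd u}
=3\int_0^1\Big(\frac{\ov C(pu,p)}{p}\Big)^2\dd u+O(p),\qquad p\downarrow0,
\]
because $0\le\ov C(pu,p)/p\le1$. This proves (a), and the formula in (b) follows by bounded convergence. The monotone function $\Lambda(\cdot,1)$ is differentiable at almost every $u$. The definition of $\Lambda$ gives $\Lambda(x,y)=y\Lambda(x/y,1)$ for $y>0$, so $\Lambda$ is differentiable at $(u,1)$ for each such $u$. The case $(1,u)$ is symmetric.
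\end{proof}

\section{Proof of results in Section \ref{sec:asy}}

\subsection{Preliminaries}

Let the weights $w_i\ge0$, which may depend on $n$, be independent of the data and satisfy
\begin{equation}\label{eq:w}
\E w_i=1,\qquad \E w_i^2\le M,\qquad \Cov(w_i,w_j)\le0\quad(i\ne j)
\end{equation}
for a constant $M$. Section \ref{sec:asy} needs only $w_i=1$. Define $(U_i,V_i)$ from $(X_i,Y_i)$ as in Section \ref{sec:eta}. For bounded measurable $f:\R^2\to\R$ write $f_i=f(U_i,V_i)$, and put
\[
N(x,y)=\frac1k\sum_{i=1}^nw_i\bI(U_i<x,\,V_i<y),\qquad
W(f)=\frac1{\sqrt k}\sum_{i=1}^n(w_if_i-\E f_i).
\]
With $e_{x,y}(a,b)=\bI(a<x,\,b<y)$, we abbreviate $W(x,y)=W(e_{x,y})=\sqrt k\,(N-\Lambda_n)(x,y)$. The sum $W(f)$ is centered, and $\Cov(w_if_i,w_jf_j)=(\E f_1)^2\Cov(w_i,w_j)\le0$ for $i\neq j$. Hence
\begin{equation}\label{eq:var}
\E W(f)^2\le M\,\frac nk\,\E f_1^2,\qquad\text{and in particular}\qquad \E W(x,y)^2\le M\Lambda_n(x,y).
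\end{equation}

\begin{lemma}\label{lem:sandwich}
Let $x,y>0$ and $x',y'\in\R$.
\begin{enumerate}[(a)]
\item If $N(x',\infty)\ge x$ and $N(\infty,y')\ge y$, then $\hL(x,y)\le N(x',y')$.
\item If $N(x',\infty)<x$ and $N(\infty,y')<y$, then $\hL(x,y)\ge N(x',y')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Recall that $U_i$ is a nonincreasing function of $X_i$. Under either rank convention, $U_i\ge x'$ therefore implies $R_i^X\ge kN(x',\infty)$, and $U_i<x'$ implies $R_i^X\le kN(x',\infty)$. So $\bI(R_i^X<kx)\le\bI(U_i<x')$ in case (a), and the reverse inequality holds in case (b). The same is true in the second coordinate. Multiply the two inequalities and sum with weights $w_i/k$.
\end{proof}

\begin{lemma}\label{lem:six}
Let $x,y,h\in(0,1]$. If $|N-\Lambda_n|<h$ at the six points
\[
(x+\delta,y+\delta),\qquad(x+\delta,\infty),\qquad(\infty,y+\delta),\qquad\delta=\pm h,
\]
then $|\hL(x,y)-\Lambda_n(x,y)|<3h$. Consequently,
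\begin{equation}\label{eq:tail}
\P\big(|\hL(x,y)-\Lambda_n(x,y)|\ge3h\big)\le\frac{12M}{kh^2}.
\end{equation}
\end{lemma}
\begin{proof}
The hypothesis gives $N(x-h,\infty)<x<N(x+h,\infty)$, the left side being $0$ if $x\le h$. The same holds for $y$. By Lemma \ref{lem:sandwich},
\[
N(x-h,y-h)\le\hL(x,y)\le N(x+h,y+h).
\]
Both bounds differ from $\Lambda_n(x,y)$ by less than $h+2h$, by the hypothesis and the Lipschitz property. By \eqref{eq:var} and Chebyshev's inequality, the hypothesis fails at any one of the six points with probability at most $2M/(kh^2)$.
\end{proof}

\subsection{Consistency}\label{app:cons}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Take $w_i=1$ and the ranks for which $\widehat\eta=\eta_{k,n}(X|Y)$. Then $\hL(u,1)$ and $\Lambda_n(u,1)$ lie in $[0,1]$, so Proposition \ref{prop:rep}(a) gives
\[
|\eta_{k,n}(X|Y)-\eta(X|Y)|\le6\int_0^1|\hL(u,1)-\Lambda_n(u,1)|\dd u+o(1).
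\]
By \eqref{eq:tail} and bounded convergence, the integral tends to $0$ in mean. This proves convergence in probability.

Now let $k/\log\log n\to\infty$. It suffices to show that
\begin{equation}\label{eq:as}
N(x,y)-\Lambda_n(x,y)\to0\quad\text{a.s.}
\end{equation}
for fixed $x,y\in(0,2]\cup\{\infty\}$, not both infinite; note that $N=\Lambda_n=0$ if a coordinate is nonpositive. Indeed, Lemma \ref{lem:six} with $h=1,\frac12,\frac13,\ldots$ then shows that the integrand tends to $0$ a.s.\ for each $u$. So does the integral, by Fubini's theorem and bounded convergence.

For real $m,t>0$ let
\[
S(m,t)=\#\{i\le m:\ov F_X(X_i)<tx,\ \ov F_Y(Y_i)<ty\},
\]
so that $kN(x,y)=S(n,k/n)$. This count is nondecreasing in $m$ and $t$. It is binomial with mean $\lfloor m\rfloor p(t)$, where $p$ is $4$-Lipschitz and $p(t)\le4t$. Fix $\varepsilon\in(0,1)$, and put $r=1+\varepsilon$, $c=\varepsilon^2/9$ and $S_{j,l}=S(r^j,r^{l-j})$ for integers $j,l\ge1$. Bernstein's inequality states that $\P(|B-\E B|>z)\le2\exp\{-z^2/(2\E B+2z/3)\}$ for binomial $B$ and $z>0$. As $\E S_{j,l}\le4r^l$, it gives
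\[
\P\big(|S_{j,l}-\E S_{j,l}|>\varepsilon r^l\big)\le2e^{-cr^l}\le2j^{-2}e^{-cr^l/2}\qquad\text{whenever }cr^l\ge4\log j.
\]
The bound is summable in $(j,l)$. By the Borel--Cantelli lemma, almost surely $|S_{j,l}-\E S_{j,l}|\le\varepsilon r^l$ for all but finitely many pairs with $cr^l\ge4\log j$.

Given $n$, choose $j,l$ with $r^j\le n<r^{j+1}$ and $r^{l-j}\le k/n<r^{l-j+1}$. Then $r^l\le k<r^{l+2}$ and $\log j\sim\log\log n$, so both $(j,l)$ and $(j+1,l+2)$ are such pairs for large $n$. Moreover $S_{j,l}\le kN(x,y)\le S_{j+1,l+2}$, the means are ordered in the same way, and
\[
\E S_{j+1,l+2}-\E S_{j,l}\le r^{j+1}\cdot4\varepsilon r^{l-j}+(\varepsilon r^j+1)\cdot4r^{l-j}\le12\varepsilon k+4.
\]
Since $\varepsilon r^{l+2}\le4\varepsilon k$, we obtain $\limsup_n|N(x,y)-\Lambda_n(x,y)|\le16\varepsilon$ a.s., which proves \eqref{eq:as}. The statements for $\Delta_{k,n}$ follow by exchanging $X$ and $Y$ and subtracting.
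\end{proof}

\subsection{Asymptotic normality}\label{app:clt}

We return to general weights satisfying \eqref{eq:w}, and assume (C). At a point $(x,y)\in(0,1]^2$ where $\Lambda$ is differentiable, put
\[
f_{x,y}=e_{x,y}-\partial_1\Lambda(x,y)\,e_{x,\infty}-\partial_2\Lambda(x,y)\,e_{\infty,y}.
\]
Define the functions
\[
\phi=6\int_0^1\Lambda(u,1)f_{u,1}\dd u,\qquad \psi=\phi-6\int_0^1\Lambda(1,u)f_{1,u}\dd u.
\]
All these functions are bounded by an absolute constant. Evaluated at $(U,V)$, they vanish outside the event $\{U\wedge V<1\}$, which has probability at most $2k/n$.

\begin{lemma}\label{lem:point}
If $\Lambda$ is differentiable at $(x,y)\in(0,1]^2$, then
\[
\sqrt k\big(\hL(x,y)-\Lambda_n(x,y)\big)=W(f_{x,y})+\oP.
\]
\end{lemma}
\begin{proof}
For fixed $s,t\in\R$ let $x'=x+s/\sqrt k$ and $y'=y+t/\sqrt k$. By \eqref{eq:var}, each of
\[
W(x',\infty)-W(x,\infty),\qquad W(\infty,y')-W(\infty,y),\qquad W(x',y')-W(x,y)
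\]
has second moment at most $M(|s|+|t|)/\sqrt k$. Using (C) and differentiability in the third line, we get
\begin{equation}\label{eq:three}
\begin{aligned}
\sqrt k\big(N(x',\infty)-x\big)&=W(x,\infty)+s+\oP,\\
\sqrt k\big(N(\infty,y')-y\big)&=W(\infty,y)+t+\oP,\\
\sqrt k\big(N(x',y')-\Lambda_n(x,y)\big)&=W(x,y)+s\,\partial_1\Lambda(x,y)+t\,\partial_2\Lambda(x,y)+\oP.
\end{aligned}
\end{equation}
Fix $\varepsilon>0$. These expansions remain valid for \emph{random} $s,t$ that are bounded in probability and take values in $\varepsilon\mathbb Z$. Indeed, outside an event of arbitrarily small probability $(s,t)$ lies in a fixed finite set, and the maximum of finitely many $\oP$ terms is $\oP$.

Choose $s,t\in\varepsilon\mathbb Z$ so that $W(x,\infty)+s$ and $W(\infty,y)+t$ lie in $[\varepsilon,2\varepsilon)$. They are bounded in probability by \eqref{eq:var}. By the first two lines of \eqref{eq:three}, Lemma \ref{lem:sandwich}(a) applies with probability tending to one. Since the partial derivatives lie in $[0,1]$, the third line then gives
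\[
\sqrt k\big(\hL(x,y)-\Lambda_n(x,y)\big)\le W(f_{x,y})+4\varepsilon+\oP.
\]
Using the interval $[-2\varepsilon,-\varepsilon)$ and Lemma \ref{lem:sandwich}(b) instead gives the lower bound $W(f_{x,y})-4\varepsilon+\oP$. As $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:linear}
Under (C) and \eqref{eq:w}, $\ \sqrt k\big(\widehat\eta-\eta(X|Y)\big)=W(\phi)+\oP$.
\end{proposition}
\begin{proof}
Put $D_n(u)=\sqrt k\,(\hL-\Lambda_n)(u,1)$ and
\[
Q_n(u)=\big(\hL(u,1)+\Lambda_n(u,1)\big)D_n(u)-2\Lambda(u,1)W(f_{u,1}).
\]
By Proposition \ref{prop:rep}(b), condition (C) and Fubini's theorem,
\[
\sqrt k\big(\widehat\eta-\eta(X|Y)\big)-W(\phi)=3\int_0^1Q_n(u)\dd u+o(1).
\]
By \eqref{eq:var}, $\E W(f_{u,1})^2$ is bounded uniformly in $n$ and $u$. Lemma \ref{lem:point} therefore gives $Q_n(u)=\oP$ for almost every $u$.

It remains to integrate. The event $\Omega_n=\{\hL(1,1)\le2\}$ has probability tending to one, by \eqref{eq:tail} with $h=1/3$. On it, $|D_n(u)|\le2\sqrt k$ and $|Q_n(u)|\le3|D_n(u)|+2|W(f_{u,1})|$. Furthermore,
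\[
\P\big(\Omega_n\cap\{|D_n(u)|\ge z\}\big)\le108M/z^2\qquad\text{for all }z>0.
\]
For $z\le3\sqrt k$ this is \eqref{eq:tail} with $h=z/(3\sqrt k)$, and for larger $z$ the event is empty. Thus $\E[|Q_n(u)|^{3/2}\bI(\Omega_n)]$ is bounded uniformly in $n$ and $u$. By uniform integrability, $\E[|Q_n(u)|\bI(\Omega_n)]\to0$ for almost every $u$. Bounded convergence now gives $\E[\bI(\Omega_n)\int_0^1|Q_n(u)|\dd u]\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Apply Proposition \ref{prop:linear} with $w_i=1$ to $(X,Y)$ and to $(Y,X)$. The two statistics in the theorem equal $W(\phi)+\oP$ and $W(\psi)+\oP$. Let $(g,Z)$ be $(\phi,Z_\eta)$ or $(\psi,Z_\Delta)$. Then $g$ is built from the indicators $e_{x,y}$ by the same linear operations that build $Z$ from the variables $\bG(x,y)$. At the points involved,
\[
\frac nk\,\E\big[(e_{x,y}e_{x',y'})(U,V)\big]=\Lambda_n(x\wedge x',y\wedge y')\to\E[\bG(x,y)\bG(x',y')],
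\]
and these quantities lie in $[0,1]$. Bilinearity and bounded convergence give the first relation in
\begin{equation}\label{eq:mom}
\frac nk\,\E g_1^2\to\Var Z,\qquad \E|g_1|=O(k/n).
\end{equation}
The second holds because $g_1$ is bounded and $\P(g_1\neq0)\le2k/n$. So $W(g)$ is a sum of independent centered variables, each bounded by $O(k^{-1/2})$, and its variance tends to $\Var Z$. Lindeberg's central limit theorem gives $W(g)\Rightarrow Z$. (When $\Var Z=0$, Chebyshev's inequality suffices, here and below.)
\end{proof}

\section{Proof of results in Section \ref{sec:test}}\label{app:boot}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
We first check \eqref{eq:w}. The weights $w_i=\xi_i/\ov\xi_n$ are exchangeable and sum to $n$. Hence $\E w_i=1$, $\Cov(w_i,w_j)=-\Var(w_1)/(n-1)\le0$ for $i\ne j$, and $n^{-1}\sum_iw_i^2\le n$. Splitting according to whether $\ov\xi_n\ge\mu/2$ and using Chebyshev's inequality,
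\[
\E w_1^2=\E\Big[\frac1n\sum_{i=1}^nw_i^2\Big]\le\frac{4\,\E\xi_1^2}{\mu^2}+n\,\P(\ov\xi_n<\mu/2)\le4+\frac{8\tau^2}{\mu^2}.
\]

Let $H_n$ be either statistic in the theorem, and let $(g,Z)$ be the corresponding pair $(\phi,Z_\eta)$ or $(\psi,Z_\Delta)$. Apply Proposition \ref{prop:linear} with these weights and with unit weights, and subtract. With $\ov g=n^{-1}\sum_ig_i$, $c_i=(g_i-\ov g)/\sqrt k$ and $\zeta_i=(\xi_i-\mu)/\tau$, the result is
\[
H_n=\frac{\mu}{\tau\sqrt k}\sum_{i=1}^n(w_i-1)g_i+\oP=\frac{\mu}{\ov\xi_n}\,T_n+\oP,\qquad T_n=\sum_{i=1}^nc_i\zeta_i.
\]
The $c_i$ depend only on the data, and $|c_i|\le K/\sqrt k$ for a constant $K>0$. By \eqref{eq:mom}, the sum $k^{-1}\sum_ig_i^2$ has mean tending to $\Var Z$ and variance $O(1/k)$, and $\ov g=O_\P(k/n)$. Therefore
\[
\E_\xi T_n^2=\sum_{i=1}^nc_i^2=\frac1k\sum_{i=1}^ng_i^2-\frac nk\,\ov g^{\,2}\to\Var Z\quad\text{in probability}.
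\]
Every subsequence has a further subsequence along which this convergence is almost sure. Along it, for almost every realization of the data and every $\varepsilon>0$,
\[
\sum_{i=1}^n\E_\xi\big[c_i^2\zeta_i^2\,\bI(|c_i\zeta_i|>\varepsilon)\big]\le\Big(\sum_{i=1}^nc_i^2\Big)\,\E\big[\zeta_1^2\,\bI(|\zeta_1|>\varepsilon\sqrt k/K)\big]\to0.
\]
By Lindeberg's theorem, the conditional law of $T_n$ converges almost surely to that of $Z$ along this subsequence. Since the bounded Lipschitz distance metrizes weak convergence, $T_n\Rightarrow_\xi Z$.

Finally, $T_n=O_\P(1)$ and $\ov\xi_n\to\mu$ in probability, so $H_n-T_n=\oP$. Replacing $T_n$ by $H_n$ changes the supremum in \eqref{eq:BL} by at most $\E_\xi[|H_n-T_n|\wedge2]$, whose expectation tends to $0$. Hence $H_n\Rightarrow_\xi Z$.
\end{proof}

\end{document}
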